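# Multiclass Boosting with the Optimal Number of Decision Stumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms GrPloss and BoostMA of Eibl and Pfeiffer were built for decision stumps that predict the label proportions of their leaves. If every stump exceeds a baseline accuracy $c$ by $\delta$, their error bounds need order $\delta^{-2}$ stumps. For two labels, known results give order $\delta^{-1}$. We show that for a fixed number $p$ of attributes the true order is $\delta^{-1/2}$, with any number of labels. Our first algorithm reaches training error $\varepsilon$, in the measures of Eibl and Pfeiffer and in a stronger one, with a vote of
$$O\left(\min\left\{\lambda/\delta,\ \sqrt{p\lambda\ln(ep/\lambda)/\delta}\right\}\right),\qquad \lambda=\min\{p,\ln(3/\varepsilon)\},$$
stumps. For each baseline $c=1/m$ with integer $m$, we prove a lower bound that matches this up to a constant factor, however the stumps are combined. Our second algorithm also reduces the number of rounds. It makes no error on $N$ examples after $O(\sqrt{p/(c\delta)}\,\ln N)$ calls of the base learner, which for $c=1/m$ fixed is optimal up to the factor $\ln N$.

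**Keywords:** boosting, multiclass, decision stumps, ensemble size, lower bounds

## 1. Introduction

A decision stump rarely reaches accuracy $1/2$ when there are many labels. Eibl and Pfeiffer (2005) therefore studied boosting under the condition
$$r_t:=\sum_i D_t(i)\,h_t(x_i,y_i)\ \ge\ c+\delta, \tag{1}$$
where $D_t$ is the distribution of round $t$, $h_t(x,y)$ is the confidence of the base classifier in label $y$, and $c$ may be as small as $1/|Y|$. Their Theorem 3 bounds the maxlabel error, the fraction of examples whose label gets final confidence below $c$, by $e^{-\delta^2T}$ after $T$ rounds. Their Theorem 2 is the analogous result for the pseudo-loss error, which corresponds to $c=1/|Y|$. Brukhim et al. (2023) turned such base learners into predictors of short lists of labels, again in order $\delta^{-2}$ rounds, and Bressan et al. (2025) extended list boosting to general costs.

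For arbitrary base classifiers the exponent $\delta^2$ is optimal (Freund, 1995). Any improvement of it must use the base classifiers for which these algorithms were designed, namely stumps that predict leaf proportions. For two labels there are two known routes to order $\delta^{-1}$. The domain-partitioning rule of Schapire and Singer (1999) uses the proportions and gains a factor $\sqrt{1-2\delta}$ per round. The Graph Separation Boosting of Alon et al. (2023) combines simple classifiers by a table and needs $O(\gamma^{-1}\ln N)$ rounds, where the edge $\gamma$ is the correlation of a $\pm1$-valued classifier with the label. Results on pruning votes (Grønlund et al., 2019) and on the expressive power of simple classifiers (da Cunha et al., 2026) are also stated in terms of $\gamma$. But a stump satisfying (1) can have an edge of order only $\delta$, for instance when it has a pure leaf of weight $2\delta$.

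In this paper we reach order $\delta^{-1/2}$ and show that this is optimal. For $1\le\lambda\le p$ put
$$T^*(\lambda):=\min\left\{\frac\lambda\delta,\ \sqrt{\frac{p\lambda\ln(ep/\lambda)}{\delta}}\right\}. \tag{2}$$
Section 2 derives the algorithm SqBoost, whose output is a vote of $O(T^*)$ stumps. Section 3 derives PeelBoost, which needs few rounds as well, but outputs a table. Section 4 contains the lower bounds. Table 1 compares the results.

| | Rounds | Stumps in the final classifier |
|---|---|---|
| Eibl and Pfeiffer | $\delta^{-2}\ln(1/\varepsilon)$ | as many as rounds |
| Schapire and Singer (two labels) | $\delta^{-1}\ln(1/\varepsilon)$ | as many as rounds |
| Alon et al. (two labels) | $\delta^{-1}\ln N$ | as many as rounds |
| SqBoost (Theorem 2) | $\delta^{-1}\ln(1/\varepsilon)$ | $T^*(\lambda)$ |
| PeelBoost (Theorem 3) | $\min\{\delta^{-1},\sqrt{p/\delta}\}\ln N$ | as many as rounds |
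| Lower bound (Theorem 4) | $T^*(\lambda)$ | $T^*(\lambda)$ |

Table 1: Orders of magnitude for training error $\varepsilon$, with $c=1/m$ fixed and $\lambda=\min\{p,\ln(3/\varepsilon)\}$

The training set is $S=\{(x_i,y_i);\ i=1,\dots,N\}$ with $x_i\in\mathbb R^p$ and $y_i\in Y$, and $x^j$ is attribute $j$ of $x$. We write $f(x)$ for the vector $(f(x,y))_{y\in Y}$, $e_y$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. A stump consists of a split $x^j\le\theta$ and a vector for each of its two leaves. The base learner may return any split, and its leaf vectors are the label proportions under $D_t$. Thus $r_t$ is the weighted mean of $\|h_t\|^2$ over the two leaves, and
$$\sum_iD_t(i)\,\|h_t(x_i)-e_{y_i}\|^2=1-r_t. \tag{3}$$

Given $c\in[1/|Y|,1)$, let $m:=\lceil1/c\rceil$. We say that $f$ makes a *list error* on $(x,y)$ if $f(x,y')\ge f(x,y)$ for at least $m-1$ labels $y'\ne y$. The rate of list errors on $S$ is $lerr$. For $m=2$ it is the training error, with ties counted as errors. Giving confidence $1/(m-1)>c$ to each of the $m-1$ best labels of $f$ yields a classifier whose maxlabel and pseudo-loss errors are at most $lerr$. It is therefore enough to bound $lerr$. Since (1) remains true when $c$ is lowered to $1/m$, **we take $c=1/m$ from now on.**

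## 2. Algorithm SqBoost

SqBoost first builds an average of $R$ stumps and then prunes it (Figure 1). In Section 2.1 we show that the margin of most examples grows with the disagreement of the stumps on them. In Section 2.2 we use this disagreement to bound the jumps of the average along each attribute. In Section 2.3 we prune so that the noise at each example is proportional to its margin.

> **Input:** training set $S$, number of rounds $R$, pruning parameters $\delta>0$ and $\lambda\in[1,p]$.
>
> **Initialization:** $D_1(i)=1/N$.
>
> **For** $t=1,\dots,R$**:** obtain the stump $h_t$ for $D_t$ and set
> $$D_{t+1}(i)=D_t(i)\,\frac{6+\|h_t(x_i)-e_{y_i}\|^2}{7-r_t}.$$
>
> **Output:** the average $\bar f=\frac1R\sum_th_t$ and its pruned version $f$ from Section 2.3.

Figure 1: Algorithm SqBoost

### 2.1 A Margin that Grows with the Variance

The update is linear in the loss, like the Prod rule of Cesa-Bianchi et al. (2007). By (3), each $D_t$ is a distribution. Define
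$$V(x):=\frac1R\sum_t\|h_t(x)-\bar f(x)\|^2.$$

(i) A sufficient condition for a correct list:
The mean squared distance from any point to $m$ different unit vectors is at least $1-1/m$, its value at their centroid. If $f(x,y')\ge f(x,y)$, then $f(x)$ is at least as close to $e_{y'}$ as to $e_y$. So for every $f$,
$$\|f(x)-e_y\|<\sqrt{1-c}\quad\Longrightarrow\quad f\text{ makes no list error on }(x,y). \tag{4}$$

(ii) The weights:
Let $g_i$ be the geometric mean of $6+\|h_t(x_i)-e_{y_i}\|^2$ over $t$. Since $D_{R+1}$ sums to one, $\frac1N\sum_ig_i^R=\prod_t(7-r_t)$. Under (1), Markov's inequality gives for $0\le\eta<\delta$
$$\frac1N\,\#\{i:\ g_i\ge7-c-\eta\}\le\left(\frac{7-c-\delta}{7-c-\eta}\right)^R\le e^{-(\delta-\eta)R/7}. \tag{5}$$

(iii) Convexity:
The Hessian of $v\mapsto\ln(6+\|v\|^2)$ has smallest eigenvalue $(12-2\|v\|^2)/(6+\|v\|^2)^2$. This is at least $1/8$ on the ball $\|v\|^2\le2$, which contains all $h_t(x_i)-e_{y_i}$. Jensen's inequality for strongly convex functions gives
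$$g_i\ge\left(6+\|\bar f(x_i)-e_{y_i}\|^2\right)e^{V(x_i)/16}\ge6+\|\bar f(x_i)-e_{y_i}\|^2+\tfrac38V(x_i).$$
If $g_i<7-c$, then (4) applies. If $g_i<7-c-\delta/2$, then
$$1-c-\|\bar f(x_i)-e_{y_i}\|^2>\tfrac38\left(\delta+V(x_i)\right).$$
Dividing by $\sqrt{1-c}+\|\bar f(x_i)-e_{y_i}\|\le2$ we obtain
$$\|\bar f(x_i)-e_{y_i}\|<\sqrt{1-c}-\frac{\delta+V(x_i)}6. \tag{6}$$
We call an example *safe* if (6) holds. Taking $\eta=0$ and $\eta=\delta/2$ in (5) proves the following.

**Theorem 1** *If (1) holds in all $R$ rounds of SqBoost, then $lerr(\bar f)\le e^{-\delta R/7}$, and at most a fraction $e^{-\delta R/14}$ of the examples is not safe.*

The first bound has the order that Schapire and Singer obtain for two labels. The term $V(x_i)$ in (6) is what allows us to go further.

### 2.2 Chains of Stumps

Fix an attribute $j$. Number the stumps that split it as $1,\dots,n$ by increasing threshold, and let $a_t$ and $b_t$ be their left and right leaf vectors. The *position* $q_j(x)\in\{0,\dots,n\}$ is the number of these thresholds below $x^j$. Put
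$$V_j(q):=\min_v\Big(\sum_{t\le q}\|b_t-v\|^2+\sum_{t>q}\|a_t-v\|^2\Big).$$
Choosing $v=\bar f(x)$ for every attribute shows that
$$\sum_jV_j(q_j(x))\le R\,V(x). \tag{7}$$

(i) Jumps between two positions:
For $0\le q'-q\le n/2$ we claim
$$\sum_{q<t\le q'}\|b_t-a_t\|^2\le4V_j(q)+4V_j(q'). \tag{8}$$
Let $v$ and $v'$ be the minimizers at $q$ and $q'$. Match the stumps $t\in(q,q']$ with distinct stumps outside this range. The partner of $t$ has the same output $o_t$ at both positions. The vector $b_t-a_t$ is the sum of $b_t-v'$, $v'-o_t$, $o_t-v$ and $v-a_t$, so
$$\|b_t-a_t\|^2\le4\left(\|b_t-v'\|^2+\|o_t-v'\|^2+\|o_t-v\|^2+\|a_t-v\|^2\right).$$
Summing over $t$ gives (8).

(ii) Definition of the chains:
Consider the two ranges of positions $\{0,\dots,\lfloor n/2\rfloor\}$ and $\{\lceil n/2\rceil,\dots,n\}$. In each range $\{q_0,\dots,q_1\}$ choose a position $q^*$ minimizing $V_j$, and form two *chains*.

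- The stumps $q^*+1,\dots,q_1$, in this order. A point $x$ *passes* stump $t$ if $q_j(x)\ge t$, and the *jump* is $J_t:=b_t-a_t$.
- The stumps $q^*,q^*-1,\dots,q_0+1$, in this order. A point $x$ passes stump $t$ if $q_j(x)<t$, and the jump is $J_t:=a_t-b_t$.

Stumps with $J_t=0$ are constant, and we remove them from the chains. If $n$ is odd, the middle stump belongs to no chain. Over all attributes there are at most $4p$ chains and $p$ middle stumps, and
$$R\bar f(x)=\text{constant}+\text{middle stumps}+\sum_{\text{chains}}\ \sum_{t\text{ passed by }x}J_t. \tag{9}$$

(iii) Bound on the passed jumps:
The stumps passed by $x$ form an initial segment of each chain. Call a chain *active* at $x$ if $x$ passes some but not all of its stumps. Each attribute has at most one active chain, and $q_j(x)$ lies in the range from which that chain was formed. Put
$$z_j(x):=\frac1p+\frac1{8R\delta}\sum_t\|J_t\|^2,$$
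where the sum is over the passed stumps of the active chain and is empty if there is no such chain. By (8) and the choice of $q^*$, the sum is at most $8V_j(q_j(x))$. So (7) gives
$$\sum_jz_j(x)\le Z(x):=1+V(x)/\delta. \tag{10}$$
The margin in (6) equals $\delta Z(x_i)/6$.

### 2.3 Pruning

We use stratified sampling, an idea that Makovoz (1996) applied to sparse approximation by neural networks. With strata of equal total jump and a margin of order $\delta$, it would give order $\delta^{-1}$ stumps. We let the strata grow along each chain.

(i) Construction:
Let $\psi(z):=z(1+\lambda z)$. Renumber the stumps of a chain as $1,2,\dots$ in the order of the chain, and put
$$\zeta_t:=\frac1p+\frac1{8R\delta}\sum_{t'\le t}\|J_{t'}\|^2,\qquad l_t:=\frac{\|J_t\|}{\sqrt{\psi(\zeta_t)}}.$$
Lay half-open intervals of lengths $l_1,l_2,\dots$ end to end, starting at $0$. On the interval of stump $t$ set $v(s):=J_t/l_t$, so that $\|v(s)\|=\sqrt{\psi(\zeta_t)}$. If $s(x)$ is the total length of the passed stumps, the chain contributes $\int_0^{s(x)}v$ to (9).

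Cut the union of the intervals into pieces of length
$$w:=\frac{R\delta}{42\sqrt\lambda},$$
the last one possibly shorter. For each piece $P=[s_0,s_1)$ draw $\xi\in P$ uniformly and independently. Replace its contribution $\int_{P\cap[0,s(x))}v$ by
$$\begin{cases}0&\text{if }s(x)\le\xi,\\ (s_1-s_0)\,v(\xi)&\text{if }\xi<s(x)<s_1,\\ \int_Pv&\text{if }s(x)\ge s_1.\end{cases} \tag{11}$$
This is a sum of two stumps whose splits occur in the chain. Making all these replacements in (9) and dividing by $R$ defines $f$.

(ii) Number of stumps:
Let $\Lambda:=\ln(ep/\lambda)$. Since $\psi$ is increasing, every chain satisfies
$$\sum_tl_t^2=8R\delta\sum_t\frac{\zeta_t-\zeta_{t-1}}{\psi(\zeta_t)}\le8R\delta\int_{1/p}^\infty\frac{dz}{z(1+\lambda z)}=8R\delta\ln\left(1+\frac p\lambda\right)\le8R\delta\Lambda.$$
There are at most $R$ stumps in at most $4p$ chains. By the Cauchy–Schwarz inequality their total length is at most $R\sqrt{32p\delta\Lambda}$. Hence there are at most $42\sqrt{32p\lambda\Lambda/\delta}+4p$ pieces. We count two stumps per piece, add the middle stumps and absorb the constant into one stump. Then $f$ is a sum of at most
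$$480\sqrt{p\lambda\Lambda/\delta}+9p \tag{12}$$
stumps.

(iii) The noise:
Fix $x$ and write $z_j=z_j(x)$ and $Z=Z(x)$. The replacement (11) is unbiased, and it is exact unless $s_0<s(x)<s_1$. The latter requires an active chain, so it happens for at most one piece per attribute. For that piece, both (11) and its mean involve only values of $v$ on passed stumps, so both have norm at most $w\sqrt{\psi(z_j)}$. Therefore $f(x)-\bar f(x)=\sum_jX_j$, where the $X_j$ are independent centered vectors with
$$\|X_j\|\le\beta_j:=\frac\delta{21}\sqrt{\frac{z_j(1+\lambda z_j)}\lambda}.$$

If $\lambda z_j\ge1$, then $\beta_j\le\sqrt2\,\delta z_j/21$. By (10), these attributes together contribute a vector of norm at most $\sqrt2\,\delta Z/21$.

For the remaining attributes, (10) and $Z\ge1$ give $\sum\beta_j^2\le2(\delta Z/21)^2/\lambda$. We use Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5): independent centered vectors with $\|X_j\|\le\beta_j$ satisfy
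$$P\Big(\big\|\textstyle\sum_jX_j\big\|\ge u\Big)\le2\exp\Big(-u^2\big/\big(2\textstyle\sum_j\beta_j^2\big)\Big).$$
For $u=2\delta Z/21$ the right side is at most $2e^{-\lambda}$. Since $(2+\sqrt2)/21<1/6$,
$$P\left(\|f(x)-\bar f(x)\|>\delta Z/6\right)\le2e^{-\lambda}.$$
If $\lambda=p$, then $\lambda z_j\ge1$ for all $j$ and this probability is zero. By (4) and (6), a safe example can suffer a list error only in this event.

(iv) Choice of the parameters:
For $\varepsilon\in(0,1)$ let
$$R=\left\lceil\frac{14\ln(3/\varepsilon)}\delta\right\rceil,\qquad\lambda=\min\{p,\ln(3/\varepsilon)\}. \tag{13}$$
Then $lerr(\bar f)\le\varepsilon$ and $E[lerr(f)]\le\varepsilon$. If the minimum in (2) is attained by the square root, then $p\Lambda\le\lambda/\delta$. This gives $T^*\ge p$, so (12) is at most $489T^*$. Otherwise $\lambda<p$, and $\bar f$ itself has only $R\le15\lambda/\delta=15T^*$ stumps.

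This proves our main result.

**Theorem 2** *Suppose that (1) holds in all $R$ rounds of SqBoost, and let $1\le\lambda\le p$. Then $f$ is a sum of at most $480\sqrt{p\lambda\ln(ep/\lambda)/\delta}+9p$ stumps, and*
$$E[lerr(f)]\le e^{-\delta R/14}+2e^{-\lambda}.$$
*The last term is absent if $\lambda=p$. With the choice (13), one of $\bar f$ and $f$ has at most $489\,T^*(\lambda)$ stumps and expected list error at most $\varepsilon$.*

Remarks: 1.) Suppose that (1) holds for as many rounds as needed. Solving for $\varepsilon$, some sum of at most $T$ stumps has
$$lerr\le3\exp\left(-\frac{\delta T^2}{489^2\,p\ln(ep)}\right),$$
compared with $e^{-\delta^2T}$ for BoostMA. Moreover, $489p/\sqrt\delta$ stumps give $lerr=0$ for every $N$: take $\lambda=p$ and $R>14\delta^{-1}\ln N$. None of these bounds depends on $|Y|$ or $m$.

2.) After adding a multiple of the all-ones vector, each stump of $f$ is a positive multiple of a stump with probability vectors in its leaves. So $f$ ranks the labels like an ordinary weighted vote.

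3.) The coordinates of $f(x)$ sum to one. For $c=1/|Y|$ the condition in (4) therefore gives $2f(x,y)>c+\|f(x)\|^2\ge2c$. In this case Theorem 2 bounds the pseudo-loss error of the vote itself.

## 3. PeelBoost

SqBoost still calls the base learner order $\delta^{-1}$ times. To save calls we start from the idea of Alon et al. (2023): collect splits until conflicting examples are separated, and predict from a table. The obstacle is that the base learner can satisfy (1) by cutting off a pure leaf of weight about $\delta$, which separates very little. PeelBoost prevents this by lowering the weights gradually towards both ends of every attribute.

A *box* is a maximal set of training examples that agree on all splits found so far. It is *open* if it contains at least $m$ labels. A *tuple* is a set of $m$ examples from one box with different labels. The algorithm is shown in Figure 2, and its ingredients are defined in the steps below.

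> **Input:** training set $S$, baseline $c=1/m$, number of rounds $T$.
>
> **Initialization:** $S$ is the only box.
>
> **For** $t=1,\dots,T$, as long as some box is open**:**
> - Compute the distribution $\mu$ on tuples from step (ii).
> - Peel $\mu$ as in step (iii) to get $D_t$.
> - Obtain the stump $h_t$ for $D_t$ and refine the boxes by its split.
>
> **Output:** $f(x)$ is uniform on the $m-1$ most frequent labels of the box that agrees with $x$ on all splits, and arbitrary if there is no such box.

Figure 2: Algorithm PeelBoost

(i) The size of a box:
Let $n_1\ge n_2\ge\dots\ge0$ have sum $n>0$. By continuity there is a level $\tau\in[n_m,n/m]$ with
$$\sum_{y\le m}\max(n_y,\tau)=n,\qquad\text{and hence}\qquad\sum_{y\in Y}\min(n_y,\tau)=m\tau. \tag{14}$$
Apply this to the sorted label counts of an open box $B$, for which $\tau\ge1$. Put
$$\Gamma:=\prod_{y\le m}\max(n_y,\tau)^{1/m},\qquad G(B):=m\Gamma,\qquad\pi_y:=\frac{\min(n_y,\tau)}{m\tau}.$$
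Then $\pi$ is a probability vector with entries at most $1/m$. For other boxes put $G(B):=0$.

Call a positive vector $b$ *admissible* if any $m$ of its entries have product at least one. For such $b$ we have $\sum_y\pi_y\ln b_y\ge0$, because this sum is at least the mean of the $m$ smallest logarithms. Since $n_y=m\pi_y\max(n_y,\tau)$, the weighted inequality of arithmetic and geometric means gives
$$\sum_yn_yb_y\ge m\prod_y\big(\max(n_y,\tau)\,b_y\big)^{\pi_y}\ge G(B). \tag{15}$$
The admissible vector $b_y=\Gamma/\max(n_y,\tau)$ gives equality. With this $b$, define the distribution $\nu_B(i):=b_{y_i}/G(B)$ on $B$. Its label weights are $\pi_y$. Applying (15) with the same $b$ to a subset $B'\subseteq B$ yields
$$G(B')\le\nu_B(B')\,G(B). \tag{16}$$

The choice $b=(1,\dots,1)$ shows $G(B)\le|B|$. The output of PeelBoost makes $\sum_{y\ge m}n_y\le m\tau\le G(B)$ errors in an open box, and none in the other boxes.

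(ii) The potential:
Let $\Psi_t:=\sum_BG(B)^2$ before round $t$, so that $\Psi_1\le N^2$. We draw a tuple as follows. Choose a box with probability $G(B)^2/\Psi_t$. Arrange its examples, label by label, as half-open arcs of lengths $\nu_B(i)$ on a circle of circumference one. Take the examples hit by $m$ equally spaced points in uniformly random rotation. This is systematic sampling (Madow, 1949). The labels are different because $\pi_y\le1/m$. The resulting distribution $\mu$ is supported on at most $N$ tuples.

Let $\phi_Q$ be the fraction of the tuple $Q$ in the left leaf of $h_t$, and put
$$\rho_t:=\sum_Q\mu(Q)\,\phi_Q(1-\phi_Q).$$
Given the box $B$, the mean of $\phi_Q$ is the $\nu_B$-weight $\phi_B$ of the left leaf. By (16) and the concavity of $\phi(1-\phi)$,
$$\Psi_{t+1}\le\sum_BG(B)^2\big(1-2\phi_B(1-\phi_B)\big)\le(1-2\rho_t)\Psi_t. \tag{17}$$

(iii) Peeling:
We use a simultaneous eating procedure of the kind introduced for fair division by Bogomolnaia and Moulin (2001). Each attribute has two eaters, and each eater consumes mass of $\mu$ at speed $1/(2p)$. Among the tuples with mass left, the first eater of attribute $j$ eats one containing the smallest value of $x^j$. The second eats one containing the largest value. Ties are broken in a fixed order. All mass is gone at time $1$.

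Mass eaten at time $s$ is multiplied by $2s$. This gives a new distribution $\omega$ on the tuples, and we set
$$D_t(i):=\frac1m\sum_{Q\ni i}\omega(Q).$$

(iv) Bound on $r_t$:
Let $\sigma:=\sum_Q\omega(Q)\phi_Q(1-\phi_Q)$. Suppose that the left leaf has weight $F>0$ and proportions $h$. Let $M:=\{y:h_y>1/m\}$ and $a:=|M|/m$. A tuple contains each label at most once, so
$$F\sum_{y\in M}\left(h_y-\frac1m\right)\le\sum_Q\omega(Q)\big(\min(\phi_Q,a)-a\phi_Q\big)\le\sigma. \tag{18}$$
In particular $\|h\|^2\le\max_yh_y\le1/m+\sigma/F$.

For a second bound, sort $h$, take its level $\tau\le1/m$ from (14) and let $\hat h:=(\max(h_y,\tau))_{y\le m}$. This is a probability vector with $m$ entries, and
$$\|h\|^2\le\sum_yh_y\max(h_y,\tau)=\|\hat h\|^2=\frac1m+\sum_{y\le m}\left(\hat h_y-\frac1m\right)^2.$$
By (18), the positive deviations of $\hat h$ from $1/m$ sum to at most $\sigma/F$. The negative ones have the same total size. So $\|h\|^2\le1/m+2(\sigma/F)^2$.

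The same two bounds hold for the right leaf. Under (1) we must therefore have $\sigma>0$, hence $0<F<1$, and averaging over the leaves gives
$$\delta\le r_t-\frac1m\le\min\left\{2\sigma,\ \frac{2\sigma^2}{F(1-F)}\right\}. \tag{19}$$

(v) Effect of the peeling:
Call a tuple *cut* if $0<\phi_Q<1$, and let $s^*\in(0,1]$ be the time at which the last cut tuple is finished. Every cut tuple has $\omega(Q)\le2s^*\mu(Q)$, so $\sigma\le2s^*\rho_t$.

Let $j$ be the attribute of $h_t$. Before time $s^*$ some cut tuple is available. So throughout this period the first eater of $j$ eats tuples with a member in the left leaf, and
$$F\ge\frac1m\int_0^{s^*}\frac{2s}{2p}\,ds=\frac{(s^*)^2}{2pm}.$$
The second eater gives the same bound for $1-F$. Thus $F(1-F)\ge(s^*)^2/(4pm)$. Inserting these estimates in (19) gives $\delta\le4\rho_t$ and $\delta\le32pm\rho_t^2$, that is,
$$\rho_t\ge\rho:=\max\left\{\frac\delta4,\ \sqrt{\frac\delta{32pm}}\right\}. \tag{20}$$

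(vi) The error:
By (17) and (20), $\Psi_{T+1}\le N^2e^{-2\rho T}$. If attribute $j$ was split $T_j$ times, there are at most $\prod_j(1+T_j)\le(1+T/p)^p$ boxes. With $K$ boxes, the number of errors is at most $\sum_BG(B)\le\sqrt{K\Psi_{T+1}}$. Finally, an open box has $G(B)\ge2$, so none remains once $\Psi_{T+1}\le1$. We have proved the following.

**Theorem 3** *If (1) holds in every round that PeelBoost executes, then with $\rho$ as in (20)*
$$lerr\le\min\left\{N,\ (1+T/p)^p\right\}^{1/2}e^{-\rho T}.$$
*In particular the list, maxlabel and pseudo-loss errors vanish for*
$$T\ge\min\left\{\frac4\delta,\ \sqrt{\frac{32pm}\delta}\right\}\ln N.$$

Remarks: 1.) PeelBoost does not need to know $\delta$. Each round takes polynomial time, because the eaters change their tuples only when one of at most $N$ tuples is finished.

2.) An additional categorical attribute with $v$ values costs at most $v-1$ more stumps in Theorem 2, since $v-1$ stumps represent any function of it. It costs at most $v-1$ more rounds for zero error in Theorem 3. Indeed, every split cuts a tuple, so a split on this attribute separates two of its values for the first time.

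## 4. Lower Bounds

We now construct training sets on which (1) can always be met and yet many splits are needed.

### 4.1 Setup

Call $S$ *$\delta$-learnable* if every distribution $D$ on $S$ admits a stump with $r\ge1/m+\delta$. A classifier *uses $T$ splits* if it depends on $x$ only through $T$ tests of the form $x^j\le\theta$. The tests and the rule that combines them may be chosen with full knowledge of $S$. This covers votes as well as tables.

Our training sets use the labels $1,\dots,m$. Fix a distribution $D$ and let $\delta^*$ be the largest value of $r-1/m$ over all stumps. Let $\chi_i$ be $+1$ if $y_i=1$, $-1$ if $y_i=2$ and $0$ otherwise. Let $\pi'$ be the total weight of the labels $1$ and $2$.

If $u$ is uniform on the $m$ labels, then $r-1/m$ is the weighted mean of $\|h-u\|^2$ over the leaves. By Jensen's inequality $\delta^*\ge(\pi'-2/m)^2/2$. Hence
$$\delta^*\ge\frac1{2m^2}\qquad\text{or}\qquad\pi'\ge\frac1m. \tag{21}$$
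Also $\|h-u\|^2\ge(h_1-h_2)^2/2$. So the sum of $D(i)\chi_i$ over a leaf of weight $W$ has absolute value at most $\sqrt{2\delta^*W}$. Subtracting the leaves $\{x^j\ge z\}$ and $\{x^j>z\}$ gives
$$\Big|\sum_{i:\,x_i^j=z}D(i)\chi_i\Big|\le2\sqrt{2\delta^*\,D(x^j\ge z)}. \tag{22}$$

In both constructions the positive values of an attribute are grouped into *pairs* $\{1,2\},\{3,4\},\dots$ A pair is *cut* if some split separates its two values. Each split cuts at most one pair. We use $q\le p$ attributes, set the others to zero, and assume $\delta\le1/(1368m^2)$.

### 4.2 Results

#### 4.2.1 A Small Training Set

Give each of the $q$ attributes $s$ pairs. For each pair create $m$ examples: label $1$ at its first value and the labels $2,\dots,m$ at its second value. All their other attributes are zero. Thus $N=mqs$.

Let $w_j:=D(x^j>0)$, so that $\sum_jw_j=1$. No positive value carries both of the labels $1$ and $2$. Summing (22) therefore gives
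$$\pi'\le\sum_j4s\sqrt{2\delta^*w_j}\le4s\sqrt{2\delta^*q}.$$
With (21), $\delta^*\ge1/(32m^2qs^2)$ for every $D$. Each pair that is not cut produces a list error. So a classifier using at most $qs/2$ splits has $lerr\ge1/(2m)$.

Put $A:=1/(32m^2\delta)$, $q:=\min\{p,\lfloor A\rfloor\}$ and $s:=\lfloor\sqrt{A/q}\rfloor$. Then $S$ is $\delta$-learnable, $N\le1/\delta$ and $qs\ge\frac13\min\{A,\sqrt{pA}\}$.

#### 4.2.2 A Training Set with Many Scales

To match the dependence on $\lambda$ and the logarithm in (2), we mix examples that have a few informative attributes with examples that have many weakly informative ones.

(i) Construction:
Take integers $d\ge100$ and $n,s\ge1$ with $d\,4^n\le q$. Each attribute has $s$ pairs for each *level* $l=1,\dots,n$, and lower levels get larger values. Put $\beta_l:=2^{-l}$ and $a_l:=d\,4^l/q$.

Under the distribution $P_l^\pm$ the $q$ attributes are independent. With probability $1-a_l$, attribute $j$ is zero and we put $\sigma_j=0$. Otherwise we choose a pair of level $l$ uniformly and, independently, a sign $\sigma_j\in\{-1,1\}$ with mean $\pm\beta_l$. The attribute takes the first value of the pair if $\sigma_j=1$ and the second if $\sigma_j=-1$.

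A point is *typical* for $P_l^\pm$ if
$$\pm\sum_j\sigma_j\ge\frac{d\,2^l}2\qquad\text{and}\qquad\sum_j|\sigma_j|\le2d\,4^l. \tag{23}$$
The left sides have means $d\,2^l$ and $d\,4^l$. For $0\le\eta\le1$ we have $E\,e^{\mp\eta\sigma_j}\le\exp(a_l(\eta^2-\eta\beta_l))$. Markov's inequality with $\eta=\beta_l/4$ shows that the first condition fails with probability at most $e^{-d/16}$. By the Chernoff bound, the second fails with probability at most $e^{-d4^l/3}\le e^{-d/16}$.

Each combination of a level and a label gets a fraction $1/(nm)$ of the training set. Label $1$ follows $P_l^+$ and the labels $2,\dots,m$ follow $P_l^-$, in each case conditioned on being typical. All probabilities are rational, so a finite set $S$ with repetitions realizes them exactly.

(ii) Learnability:
Fix $D$. Let $\pi_l$ be the weight of level $l$, and $\pi_l'$ the part of it with labels $1$ and $2$. Let $w_{jl}$ be the weight of the examples of level at most $l$ with $x^j>0$. For every value $z$ of level $l$ we have $D(x^j\ge z)\le w_{jl}$. By (23), (22) and the Cauchy–Schwarz inequality,
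$$\frac{\pi_l'\,d\,2^l}2\le\sum_j\sum_{i\text{ of level }l}D(i)\chi_i\sigma_j(x_i)\le4s\sqrt{2\delta^*q\sum_jw_{jl}}.$$
The second condition in (23) gives $\sum_jw_{jl}\le2d\sum_{l'\le l}4^{l'}\pi_{l'}$. Squaring, we obtain
$$(\pi_l')^2\le\frac{256\,s^2q\,\delta^*}d\sum_{l'\le l}4^{l'-l}\pi_{l'}.$$
Summing over $l$ yields $(\pi')^2/n\le342\,s^2q\delta^*/d$. With (21), $S$ is $\delta$-learnable whenever
$$nqs^2\le A':=\frac d{342\,m^2\delta}. \tag{24}$$

(iii) The error:
Let a classifier use at most $nqs/200$ splits. Then at least half of the levels have at most $qs/100$ cut pairs. Fix such a level $l$. Let $O$ record, for each attribute, whether it is zero, its pair if it is not zero, and its sign if that pair is cut. The prediction is a function of $O$.

By independence, the relative entropy between the laws of $O$ under $P_l^+$ and $P_l^-$ is at most
$$\frac{qs}{100}\cdot\frac{a_l}s\cdot\beta_l\ln\frac{1+\beta_l}{1-\beta_l}\le\frac{3\,q\,a_l\beta_l^2}{100}\le\frac d{32}.$$
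Two distributions with relative entropy $K$ have overlap $\sum_o\min(P(o),P'(o))\ge\frac12e^{-K}$ (Tsybakov, 2009, Lemma 2.6). Conditioning on typical points lowers the overlap by at most $4e^{-d/16}$. Since $d\ge100$, an overlap of at least $\frac14e^{-d/32}$ remains.

For every value of $O$, the label among $1,\dots,m$ with the lowest confidence suffers a list error. Summing over the values of $O$ and over these levels gives
$$lerr\ge\frac{e^{-d/32}}{8m}.$$

(iv) Choice of the parameters:
Let $1\le\lambda\le p$. If $p<400$, then $T^*(\lambda)\le400/\sqrt\delta$ and the training set of Section 4.2.1 suffices.

Otherwise put $d:=\max\{100,\lfloor\lambda/4\rfloor\}$ and $n(q):=\lfloor\log_4(q/d)\rfloor$. Then
$$\lambda/8\le d\le100\lambda,\qquad4d\le\min\{p,A'\},\qquad n(p)\ge\tfrac19\ln(ep/\lambda),\qquad e^{-d/32}\ge e^{-4-\lambda}.$$
If $p\,n(p)\le A'$, take $q=p$, $n=n(p)$ and $s=\lfloor\sqrt{A'/(np)}\rfloor$. If not, take $s=1$, the largest $q\ge4d$ with $q\,n(q)\le A'$, and $n=n(q)$. Then $q<p$ and $4q\,n(q)\ge(q+1)\,n(q+1)>A'$.

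In both cases (24) holds and
$$nqs\ge\tfrac14\min\left\{A',\ \sqrt{A'p\,n(p)}\right\}.$$
This is at least $T^*(\lambda)$ times a positive constant depending only on $m$. Together the two constructions prove the following.

**Theorem 4** *For every $m\ge2$ there is $\kappa\in(0,1)$ such that the following holds for all $p\ge1$ and $0<\delta\le1/(1368m^2)$.*

*(a) There is a $\delta$-learnable training set with $N\le1/\delta$ on which every classifier using at most $\kappa\min\{1/\delta,\sqrt{p/\delta}\}$ splits has $lerr\ge1/(2m)$.*

*(b) For every $\lambda\in[1,p]$ there is a $\delta$-learnable training set on which every classifier using at most $\kappa\,T^*(\lambda)$ splits has $lerr\ge\kappa e^{-\lambda}$.*

Remarks: 1.) For $\varepsilon\le\kappa^2/12$, apply (b) with $\lambda=\min\{p,\ln(\kappa/(2\varepsilon))\}$. This is at least half the value in (13). If $\lambda<p$, the error bound is $2\varepsilon$, and if $\lambda=p$ it is at least that. So the number of stumps in Theorem 2 is optimal up to a factor depending only on $m$.

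2.) Each round supplies one split. By (a), the number of rounds in Theorem 3 is optimal for fixed $m$ up to the factor $\ln N$, already for $N\le1/\delta$.

3.) Theorem 4 also holds for the maxlabel error of classifiers with values in the probability simplex and, when $m=|Y|$, for the pseudo-loss error. Here ties must count as errors, since otherwise a constant classifier has no pseudo-loss error. With this convention every list error is an error in these measures too.

## 5. Conclusion

For decision stumps that predict leaf proportions, the condition of Eibl and Pfeiffer gives much more than the bound $e^{-\delta^2T}$. For every fixed baseline $1/m$, the worst-case number of stumps needed for a small training error has the exact order (2), and a weighted vote attains it. The number of rounds can also be reduced to order $\sqrt{p/\delta}\,\ln N$.

The two savings come from different algorithms. We do not know whether a vote can be built from so few calls of an arbitrary base learner, and we have not determined the best dependence on $m$. All bounds concern the training set. The constants are not optimized, and we have not tested the algorithms experimentally.

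## References

Noga Alon, Alon Gonen, Elad Hazan, Shay Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

Anna Bogomolnaia, Hervé Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 100:295–328, 2001.

Marco Bressan, Nataly Brukhim, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, Maximilian Thiessen. Of dice and games: A theory of generalized boosting. *Conference on Learning Theory*, 2025.

Nataly Brukhim, Amit Daniely, Yishay Mansour, Shay Moran. Multiclass boosting: Simple and intuitive weak learning criteria. *Advances in Neural Information Processing Systems*, 2023.

Nicolò Cesa-Bianchi, Yishay Mansour, Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Arthur da Cunha, Kasper Green Larsen, Liang-Yu Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

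Günther Eibl, Karl-Peter Pfeiffer. Multiclass boosting for weak classifiers. *Journal of Machine Learning Research*, 6:189–210, 2005.

Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

Allan Grønlund, Kasper Green Larsen, Alexander Mathiasen. Optimal minimal margin maximization with boosting. *International Conference on Machine Learning*, 2019.

William G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

Yuly Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

Robert E. Schapire, Yoram Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.

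Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
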